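# A sharp subpolynomial limit on the spectral accuracy of the $k$-nearest neighbor kernel for Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph methods for dimension reduction approximate a differential operator by a matrix built from data. Dheeraj, Hwang, Lian and Saldutti proposed such a matrix whose only parameter is a number $k$ of nearest neighbors, and left its rate of convergence open. Polynomial pointwise rates have since been proved on compact manifolds. We show that for $n$ standard Gaussian samples in $\mathbb R^d$, the eigenvalues have no polynomial rate, however $k$ is chosen. We use the full kernel matrix, including its diagonal. For fixed $d$ and a fixed eigenvalue $\mu>0$ of the limiting operator, the smallest eigenvalue error over all $k$ is, in probability,
$$\exp\Big(-(1+o(1))\sqrt{8\log n/\mu}\Big).$$
If the eigenvector error in the graph energy norm is added, the constant $8$ becomes $2$.

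## 1 Introduction

Eigenmaps and diffusion maps ([2], [9]) represent a data set by a few eigenvectors of a graph Laplacian. Their justification is that the eigenpairs of this matrix approach those of a differential operator. The speed of that approach determines how much data the methods need.

To cope with sparse regions, the kernel bandwidth is often allowed to vary. Zelnik-Manor and Perona [15] use the distance $\sigma(x)$ from $x$ to its $k$th nearest neighbor. Dheeraj, Hwang, Lian and Saldutti [10] propose the kernel
$$K_\sigma(x,y)=\frac{\exp\big(-|x-y|^2/\sigma(x)\sigma(y)\big)}{\sigma(x)\sigma(y)}.\tag{1}$$
Its bandwidth-normalized Laplacian is meant to recover $\Delta_p=\Delta+\frac{\nabla p}{p}\cdot\nabla$, where $p$ is the sampling density, without knowledge of the intrinsic dimension. They analyze a deterministic version of the bandwidth and leave the rate for (1) open.

The rates proved since are polynomial, and assume a compact manifold with $p$ bounded below. Cheng and Wu [8] treat Dirichlet forms and pointwise errors for a family of kernels containing (1), with bandwidths computed from a separate sample. Cheng, Tan and Wu [7] reach the pointwise rate $n^{-2/(d+6)}$. For ordinary $k$-nearest neighbor graphs, Calder and García Trillos [6] prove the spectral rate $n^{-1/(d+4)}$. For fixed bandwidths, García Trillos, Li and Venkatraman [11] prove the rate $n^{-2/(d+4)}$ for eigenpairs in an energy norm. Logarithmic factors are omitted in this list.

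A main reason to vary the bandwidth, however, is to handle densities that are not bounded below. Berry and Harlim [3] prove pointwise bounds for variable bandwidth kernels in that setting. They use Gaussian data as their benchmark and leave spectral convergence open.

This report determines the best spectral accuracy of (1) on that benchmark, including the constant in the exponent. Two effects compete. Local randomness lowers the eigenvalues by at least a constant times $1/k$. The outermost sample points create false eigenvalues near $8\log n/(\log k)^2$. We prove that both obstructions hold for all relevant $k$ simultaneously, and that the accuracy they permit is attained. We know of no earlier spectral rate, upper or lower, for this kernel on an unbounded domain.

Several ideas come from earlier work. False eigenvalues caused by the diagonal part of a Laplacian were found by von Luxburg, Belkin and Bousquet [13] for unnormalized Laplacians at fixed bandwidth. The change of the effective diffusion constant on a sparse graph is familiar from homogenization [1]. We use local Poisson approximation as in [14], interpolation in the spirit of [5], and a residual measured in a dual energy norm as in [11].

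Section 2 states the main theorem and the basic properties of the bandwidth. Section 3 gives consequences for the choice of $k$, and Section 4 concludes. The three main estimates are proved in the appendices.

## 2 Convergence analysis

### 2.1 Main theorem

Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$, with density $p$, and let $X$ consist of $n$ independent samples from $\nu$. For $1\le k<n$, let $\sigma_x$ be the distance from $x\in X$ to its $k$th nearest other sample point. Put
$$q_{xy}=\frac{|x-y|^2}{\sigma_x\sigma_y},\qquad W_{xy}=\frac{e^{-q_{xy}}}{\sigma_x\sigma_y},\qquad D_x=\sum_{y\in X}W_{xy},\qquad m_x=\sigma_x^2D_x.$$
With $\Sigma=\operatorname{diag}(\sigma_x)$ and $D=\operatorname{diag}(D_x)$, define
$$L=4\Sigma^{-2}(I-D^{-1}W),\qquad (Lf)_x=\frac4{m_x}\sum_yW_{xy}(f_x-f_y).\tag{2}$$
This is the matrix of [10, Section 3.1] without the optional sparsification. The factor $4$ is the normalizing constant of [10, Theorem 1].

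Let $\omega_d$ be the volume of the unit ball, $\gamma=\pi^{d/2}/\omega_d$ and $Z=nk\gamma$. The matrix $L$ is self-adjoint for $\langle f,g\rangle=Z^{-1}\sum_xm_xf_xg_x$. We write $\|\cdot\|$ for the associated norm, and
$$\mathcal E(f,g)=\langle Lf,g\rangle=\frac2Z\sum_{x,y}W_{xy}(f_x-f_y)(g_x-g_y),$$
$$\mathcal E(f)=\mathcal E(f,f),\qquad \|f\|_1^2=\|f\|^2+\mathcal E(f).$$
Let $0=\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $L$, with orthonormal eigenvectors $f_0,f_1,\dots$.

The eigenvalues $0=\mu_0<\mu_1\le\cdots$ of $-\Delta_p=-\Delta+x\cdot\nabla$, listed with multiplicity, are the nonnegative integers. The eigenspace $\mathcal H_\ell$ is spanned by the Hermite polynomials of degree $\ell$. Put $\mathcal P_\ell=\mathcal H_0\oplus\dots\oplus\mathcal H_\ell$. Identifying functions with their restrictions to $X$, we measure the eigenvector error by
$$\delta_j=\min_{\phi\in\mathcal H_{\mu_j}}\|f_j-\phi\|_1.$$
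"With high probability" means with probability tending to one as $n\to\infty$.

**Theorem 1.** *Fix $d\ge1$ and $j\ge1$, and let $k_*=\exp\sqrt{8\log n/\mu_j}$. For standard Gaussian data and the matrix (2),*
$$\min_{1\le k<n}|\lambda_j-\mu_j|=k_*^{-1+o(1)},\qquad \min_{1\le k<n}\big(|\lambda_j-\mu_j|+\delta_j\big)=k_*^{-1/2+o(1)},$$
*where each $o(1)$ tends to zero in probability. Moreover, with high probability $\lambda_j<\mu_j$ for every $k$.*

The minimum is taken after seeing the sample, so the lower bounds cover every data-driven choice of $k$.

From now on $R=\sqrt{2\log n}$. Positive constants $c,C$ may depend on $d$, $j$ and other fixed parameters, but not on $n$ or $k$. The notation $\tilde O$ hides a fixed power of $\log n$.

**Proposition 2.** *There are $k_0$ and $c>0$ such that, with high probability, $\lambda_j\le1/n$ for all $k<k_0$, and*
$$\lambda_j\le\mu_j-c/k,\qquad \delta_j\ge c/\sqrt k\qquad\text{for all }k_0\le k\le e^{4R}.$$

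**Proposition 3.** *Fix $\tau>0$. With high probability, $\lambda_j\le4/\tau^2+o(1)$ uniformly over $e^{\tau R}\le k<n$.*

**Proposition 4.** *Fix $0<\tau<2/\sqrt{\mu_j}$ and let $k=\lceil e^{\tau R}\rceil$. With high probability, $|\lambda_j-\mu_j|=\tilde O(1/k)$ and $\delta_j=\tilde O(k^{-1/2})$.*

These are proved in Appendices A, B and C respectively.

*Proof of Theorem 1.* Note that $k_*=e^{2R/\sqrt{\mu_j}}$, and fix $0<\varepsilon<1$. For $k\ge k_*^{1+\varepsilon}$, Proposition 3 gives $\lambda_j\le\mu_j/(1+\varepsilon)^2+o(1)$. Since $k_*^{1+\varepsilon}\le e^{4R}$, Proposition 2 covers all remaining $k$. Thus $\lambda_j<\mu_j$ for every $k$, and the two minima are at least $ck_*^{-1-\varepsilon}$ and $ck_*^{-(1+\varepsilon)/2}$. For the upper bounds, apply Proposition 4 with $k=\lceil k_*^{1-\varepsilon}\rceil$ and use $\log n=k_*^{o(1)}$. $\square$

### 2.2 Properties of the $k$-nearest neighbor bandwidth

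The inequality $(a-b)^2\le2a^2+2b^2$ and Cauchy–Schwarz give, respectively,
$$\mathcal E(f)\le8\|\Sigma^{-1}f\|^2,\qquad \|\Sigma Lf\|^2\le8\mathcal E(f).\tag{3}$$
Write $N(B)=\#(X\cap B)$. The next lemma holds for any locally finite set $X\subset\mathbb R^d$ with more than $k$ points.

**Lemma 5.** *For all $x,y\in X$,*
$$\sigma_x/\sigma_y\le q_{xy}+2,\qquad |x-y|\le(q_{xy}+1)\sigma_x.\tag{4}$$
*If $S\subset X$ and $N(B(y,\sigma_y/4))\le\kappa$ for every $y\in S$, then $\sum_{y\in S}e^{-q_{xy}/2}\le C\kappa$ for every $x\in X$.*

*Proof.* The number $\sigma_x$ is the least radius of a closed ball about $x$ holding $k+1$ points, so $|\sigma_x-\sigma_y|\le|x-y|$. Hence $q_{xy}\ge\sigma_x/\sigma_y+\sigma_y/\sigma_x-2$, which gives (4).

The points of $S$ with $q_{xy}\le t$ lie in $B(x,(t+1)\sigma_x)$ and have $\sigma_y\ge\sigma_x/(t+2)$. Cover this ball by $C(t+2)^{2d}$ sets of diameter at most $\sigma_x/(4t+8)$. Each set contains at most $\kappa$ of these points. Summing over integers $t$ proves the claim. $\square$

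Taking $S=X$ and $\kappa=k$ gives
$$1\le m_x\le Ck,\qquad \sum_yW_{xy}|x-y|^2\le Ck,\qquad \sum_yW_{xy}|x-y|^3\le Ck\sigma_x.\tag{5}$$

Let $\mathcal G$ be the event that the following three statements hold.

1. For every ball and every axis-parallel box $B$,
$$|N(B)-n\nu(B)|\le C\sqrt{n\nu(B)\log n}+C\log n.\tag{6}$$
2. The $j+1$ largest norms of sample points lie within $R^{-1/2}$ of $R$.
3. At most $n^{4/5}$ sample points have norm greater than $R/2$.

This event has high probability. The first statement is the relative Vapnik–Chervonenkis inequality [4, Section 5.1], valid for any class of finite VC dimension. The other two follow from $\nu(|x|>r)\asymp r^{d-2}e^{-r^2/2}$ for $r\ge1$.

As in [10, Proposition 2], the deterministic counterpart of $\sigma$ is
$$\rho(z)=\big(k/(n\omega_dp(z))\big)^{1/d}.$$
Call $\mathcal C=B(0,R/2+3)$ the core. If $\log k=O(R)$, then $\rho\le n^{-1/(2d)}$ on $\mathcal C$, and on $\mathcal G$ we have
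$$\sigma_x\le\rho(x)\log^2n\quad(x\in X\cap\mathcal C),\qquad \frac1n\sum_{x\in X}\sigma_x=O(n^{-c}).\tag{7}$$
In this range $k=n^{o(1)}$, so an error $O(n^{-c})$ absorbs any fixed power of $k$ or $\log n$.

## 3 Consequences for the algorithm

**Corollary 6.** *In the setting of Theorem 1, let $k$ depend on $n$ and possibly on the sample.*

*(a) If $\log k/\sqrt{\log n}\to\infty$ in probability, then $\lambda_j\to0$ in probability.*

*(b) If $|\lambda_j-\mu_j|\le k_*^{-1+o(1)}$ with high probability, then $\lambda_i\to\mu_j$ in probability for every fixed $i\ge j$.*

*Proof.* Part (a) is Proposition 3 with $\tau$ arbitrarily large. In (b), Proposition 2 forces $k\ge k_*^{1-o(1)}$. Proposition 3, applied to the index $i$, then gives $\lambda_j\le\lambda_i\le\mu_j+o(1)$. $\square$

Part (a) applies to the choice $k\approx n/100$ in [10], and to the choice $k\asymp n^{6/(d+6)}$ that balances the pointwise errors on compact manifolds [7]. More generally, the variance term $n^{-1/2}\epsilon^{-d/4-1/2}$ of [10], with $\epsilon\asymp(k/n)^{2/d}$, tends to zero only if $k\gg n^{2/(d+2)}$. On Gaussian data, every such choice sends each eigenvalue of fixed index to zero.

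By part (b), a value of $k$ that estimates one eigenvalue at the best rate is inconsistent for every larger eigenvalue.

## 4 Conclusion

On standard Gaussian data, no choice of $k$ gives the matrix (2) a polynomial eigenvalue rate. To leading order in the exponent, both the best $k$ and the best error are independent of the dimension.

The lower bounds concern this estimator and are not minimax bounds. We have not treated sparsified kernels, a second bandwidth parameter, or removal of the diagonal. The diagonal is used to determine the sign of the $1/k$ term. The eigenvector lower bound is in the energy norm, and we claim none in the weaker norm $\|\cdot\|$.

## Appendix A Proof of the lower bounds for small and moderate $k$

Besides $m_x$, we use the local drift and second moment
$$b_x=\sigma_x\sum_yW_{xy}(y-x),\qquad Q_x=\sum_yW_{xy}(y-x)(y-x)^\top.$$
All three are invariant under translations and dilations of the point set. By Lemma 5 they are bounded by $Ck$.

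### A.1 Uniformly sampled data

Let $\Pi$ be a Poisson process on $\mathbb R^d$ with intensity $k/\omega_d$. Evaluate $m_0,b_0,Q_0$ at the origin in $\Pi\cup\{0\}$. By isotropy we may define $\alpha_k$ and $\beta_k$ by
$$\mathbb Em_0=k\gamma\alpha_k,\qquad \mathbb EQ_0=\tfrac12k\gamma\beta_kI.$$

**Lemma 7.** *We have $\alpha_k=1+O(1/k)$ and $\beta_k=1+O(1/k)$. For all large $k$,*
$$\alpha_k-\beta_k\ge\frac1{100\gamma k},\qquad \mathbb E|b_0|^2\ge ck.$$

*Proof.* We use the Mecke formula [12, Theorem 4.1]:
$$\mathbb E\sum_{y\in\Pi}\Psi(y,\Pi)=\frac k{\omega_d}\int\mathbb E\,\Psi(y,\Pi\cup\{y\})\,dy.$$

*Bandwidth fluctuations.* For fixed $y$, put $\xi=d\log\sigma_0$ and $\xi'=d\log\sigma_y$, computed in $\Pi\cup\{0,y\}$. This pair is exchangeable, and $q:=q_{0y}=|y|^2e^{-(\xi+\xi')/d}$.

Let $v_i$ be the $d$th power of the distance from $0$ to the $i$th nearest point of $\Pi$. Then $kv_i$ has the Gamma distribution with shape $i$, and $e^\xi$ is the median of $v_{k-1},|y|^d,v_k$. We have
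$$\mathbb E\log v_k=-\tfrac1{2k}+O(k^{-2}),\qquad \mathbb E\log v_{k-1}=-\tfrac3{2k}+O(k^{-2}).$$
Except with exponentially small probability, the median is $v_k$ when $|y|>1$ and $v_{k-1}$ when $|y|<1$. Therefore, for fixed $s,s'\ge0$ and large $k$,
$$\mathbb E|\xi|^se^{s'|\xi|}\le Ck^{-s/2},\qquad |k\mathbb E\xi|\le C,\qquad k\mathbb E\xi\to-\tfrac12-\mathbf 1_{|y|<1}.\tag{8}$$
The two bounds are uniform in $y$, and the limit holds for $|y|\ne1$.

Let $\eta$ be the counting measure of $\Pi$ minus its intensity. The process $M(v)=\eta(B(0,v^{1/d}))$ is a martingale, $v_k$ is a stopping time, and $M(v_k)=k(1-v_k)$. Optional stopping gives $\mathbb E(M(v_k)-M(1))^2=k\mathbb E|v_k-1|\le\sqrt k$. Since $\xi=v_k-1+O(1/k)$ in $L^2$, we obtain, in $L^2$,
$$k\xi=-\eta(B(0,1))+O(k^{1/4}),\qquad k\xi'=-\eta(B(y,1))+O(k^{1/4}).\tag{9}$$
Thus $k\mathbb E\xi^2\to1$ and $k\mathbb E\xi\xi'\to J(|y|^2)$, where $J(|y|^2)=\operatorname{vol}(B(0,1)\cap B(y,1))/\omega_d$. The function $J$ decreases continuously from $1$ to $0$.

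Regard the summands of $m_0,b_0,Q_0$ as functions of $(y,\xi,\xi')$. Their derivatives in $(\xi,\xi')$ up to order three are bounded by $C(1+|y|)^{-d-1}e^{C(|\xi|+|\xi'|)}$. By (8), Taylor expansions may therefore be integrated in $y$, with dominated convergence. The zeroth-order terms give $\alpha_k,\beta_k=1+O(1/k)$.

*The sign of $\alpha_k-\beta_k$.* Put $a=d/2$ and $\Phi(t)=(t/a-1)e^{-t}$. The summand of $m_0$ is $e^{(\xi-\xi')/d}e^{-q}$. By exchangeability its first factor may be replaced in expectation by $\cosh((\xi-\xi')/d)\ge1$. The diagonal contributes $1$ to $m_0$, and $\operatorname{tr}Q_0=\sum qe^{-q}$. Hence
$$k\gamma(\beta_k-\alpha_k)\le-1+\frac k{\omega_d}\int\mathbb E\Phi(q)\,dy.$$
Set $t=|y|^2$, so that $dy/\omega_d$ becomes $d(t^a)$, and let $\mathcal D=t\,\partial_t$. By (8) and (9),
$$k\big(\mathbb E\Phi(q)-\Phi(t)\big)\to\frac{1+2\cdot\mathbf 1_{t<1}}d\,\mathcal D\Phi(t)+\frac{1+J(t)}{d^2}\,\mathcal D^2\Phi(t).$$
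The functions $\Phi$, $\mathcal D\Phi$ and $\mathcal D^2\Phi$ have the following primitives with respect to $d(t^a)$:
$$-t^ae^{-t},\qquad t^{a+1}e^{-t},\qquad t^{a+1}(1-t)e^{-t}.$$
Each vanishes at $0$ and at $\infty$, and the last is at most $1/4$. Integrating the term containing $J$ by parts gives
$$\limsup_{k\to\infty}k\gamma(\beta_k-\alpha_k)\le-1+\frac2{de}+\frac1{4d^2}<-\frac1{100}.$$

*The drift.* Let $g(z)=z_1\mathbf 1_{|z|\le s}$ and $Y=\int g\,d\eta$, so $\mathbb EY=0$ and $\mathbb EY^2=C_sk$. Let $\bar g(y)$ be the average of $g$ over $B(y,1)$. By (9), $\mathbb E\xi Y\to-\bar g(0)=0$ and $\mathbb E\xi'Y\to-\bar g(y)$.

The first coordinate of the summand of $b_0$ has the first-order expansion
$$y_1e^{-|y|^2}\Big(1+\frac{|y|^2}d\xi+\frac{|y|^2-1}d\xi'\Big).$$
Adding the point $y$ changes $Y$ to $Y+g(y)$. The Mecke formula therefore gives
$$\frac{\mathbb E[(b_0)_1Y]}k\to\frac1{\omega_d}\int y_1e^{-|y|^2}\Big(g(y)-\frac{|y|^2-1}d\bar g(y)\Big)dy,$$
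the Taylor remainder contributing $O(k^{-1/2})$. As $s\to\infty$ the right side tends to $\gamma/4$. Fix $s$ for which it is positive and apply Cauchy–Schwarz. $\square$

Choose $k_0$ so that, for $k\ge k_0$, the inequalities of Lemma 7 hold and $\alpha_k\in[1/2,2]$.

### A.2 Passage to Gaussian data

**Lemma 8.** *Fix a degree $M$. With high probability, for all $k\le e^{4R}$ and all $\phi\in\mathcal P_M$ with $\int\phi^2d\nu=1$,*
$$\|\phi\|^2=\alpha_k+O(n^{-c}),\qquad \mathcal E(\phi)=\beta_k\int|\nabla\phi|^2d\nu+O(n^{-c}),\tag{10}$$
$$\|\mathbf 1_{\mathcal C}\Sigma L\phi\|^2\ge c\,\frac{\mathbb E|b_0|^2}{k^2}\int|\nabla\phi|^2d\nu-O(n^{-c}).\tag{11}$$

*Proof.* Let $\Xi_x$ be $m_x$, an entry of $Q_x$, or an entry of $b_xb_x^\top$. Let $\Xi_0$ be its Poisson counterpart. We first show that for each fixed polynomial $\psi$, uniformly in $k\le e^{4R}$,
$$\frac1n\sum_x\psi(x)\Xi_x=\mathbb E\Xi_0\int\psi\,d\nu+O(n^{-c})\quad\text{in }L^2.\tag{12}$$

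Condition on two sample points $x_1,x_2$. Outside an event of probability $O(n^{-c})$, both lie in $\mathcal C$ and the windows $B(x_i,\rho(x_i)\log^5n)$ are disjoint. Each window has $\nu$-measure $\tilde O(k/n)$, and on it $p=p(x_i)(1+O(n^{-c}))$.

The total variation distance between $\operatorname{Bin}(n,s)$ and $\operatorname{Poi}(ns)$ is at most $ns^2$. Between two Poisson processes it is at most the $L^1$ distance of their intensities. We may thus couple the other sample points with two independent homogeneous Poisson processes, of intensities $np(x_1)$ and $np(x_2)$, so that they agree in the respective windows with probability $1-O(n^{-c})$. With probability $1-O(n^{-c})$ we also have $\sigma_{x_i}\le\rho(x_i)\log^2n$.

On these events, every point within $2\rho(x_i)\log^4n$ of $x_i$ has the same bandwidth in the two configurations. By (4), all other points have $q_{x_iy}\ge\log^2n$. By Lemma 5 they contribute less than any power of $1/n$.

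Since $|\Xi_x|\le Ck^2$, the conditional mean of $(\Xi_{x_1}-\mathbb E\Xi_0)(\Xi_{x_2}-\mathbb E\Xi_0)$ is $O(n^{-c})$. Expand the square of $n^{-1}\sum_x\psi(x)(\Xi_x-\mathbb E\Xi_0)$ and use Cauchy–Schwarz on the exceptional event. Together with the $O(n^{-1/2})$ error of the sample mean of $\psi$, this proves (12).

By Chebyshev's inequality, (12) holds with high probability for all $n^{o(1)}$ values of $k$ and all $\psi$ in a basis of $\mathcal P_{2M}$, after decreasing $c$. On $\mathcal G$, Taylor's formula with (5) and (7) gives
$$\mathcal E(\phi)=\frac2Z\sum_x\nabla\phi(x)^\top Q_x\nabla\phi(x)+O(n^{-c}),$$
$$\sigma_x(L\phi)_x=-\frac4{m_x}\big(b_x\cdot\nabla\phi(x)+\tilde O(k\sigma_x)\big).$$
Now (12) gives (10). It also gives (11), because $m_x\le Ck$, $\mathbb Eb_0b_0^\top=d^{-1}\mathbb E|b_0|^2I$, and at most $n^{4/5}$ points lie outside $\mathcal C$. $\square$

### A.3 Proof of Proposition 2

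Let $k_0\le k\le e^{4R}$. The space $\mathcal P_{\mu_j}$ has dimension at least $j+1$. The min–max principle, (10) and Lemma 7 give
$$\lambda_j\le\mu_j\beta_k/\alpha_k+O(n^{-c})\le\mu_j-c/k.$$
Let $\phi$ attain $\delta_j$. We may assume $\delta_j\le1/2$, so that $\int|\nabla\phi|^2d\nu=\mu_j\int\phi^2d\nu\asymp1$. By (11), Lemma 7, (3) and (7),
$$c/\sqrt k\le\|\mathbf 1_{\mathcal C}\Sigma L\phi\|\le\|\Sigma L(\phi-f_j)\|+\lambda_j\|\mathbf 1_{\mathcal C}\Sigma f_j\|\le\sqrt8\,\delta_j+O(n^{-c}).$$

Now fix $k<k_0$ and put $s=n^{-1/d}$. Place at least $cn$ disjoint balls of radius $2s$ in the unit ball. Call one a *clump* if it contains exactly $k+1$ sample points, all within $s/\log^2n$ of its center. The expected number of clumps is at least $cn(\log n)^{-2d(k+1)}$. Moving one sample point changes their number by at most two, so its variance is $O(n)$ by the Efron–Stein inequality. With high probability there are at least $j+1$ clumps.

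If $x$ lies in a clump and $y$ lies outside it, then $|x-y|\ge s$ and $\sigma_x\le2s/\log^2n$. By (4), $q_{xy}\ge\frac12\log^2n-1$, so $W_{xy}=q_{xy}e^{-q_{xy}}/|x-y|^2\le n^{-10}$. Since $m_x\ge1$, the Rayleigh quotient is at most $1/n$ on the span of the clump indicators. $\square$

## Appendix B Proof of the obstruction for large $k$

Assume that $\tau_k=(\log k)/R$ lies in a fixed compact subinterval of $(0,\infty)$. We work on $\mathcal G$, where the following estimates are deterministic and uniform in $k$.

### B.1 The bandwidth near the edge of the sample

Let $r$ be the radius at which $np=kR^d$, so $r=R-\tau_k+o(1)$. Define the *height* of $z$ as $h(z)=R(|z|-r)$. The formula for $p$ gives
$$np(z)\asymp kR^de^{-h(z)}\qquad\text{when }|h(z)|=O(R).\tag{13}$$
The $j+1$ outermost sample points have height $(\tau_k+o(1))R$. In particular, all sample points have height at most $2\log k$.

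**Lemma 9.** *(a) There is a constant $A$ such that every $x\in X$ of height $h>A$ satisfies*
$$h-(d+1)\log h\le R\sigma_x\le h+C,\qquad N(B(x,\sigma_x/4))\le ke^{-h/3},$$
$$m_x\ge ke^{-6\sqrt h},\qquad \sum_{|y|\ge|x|}W_{xy}\le D_x/4.$$

*(b) Fix $A'$ and $b>0$. If $h(z)\le A'$, then $\rho(z)\le C/R$ and $N(B(z,b\rho(z)))\asymp k$. If also $z\in X$, then $\sigma_z\asymp\rho(z)$ and $m_z\asymp k$.*

*Proof.* (a) Let $V_s$ be the ball of radius $1/R$ centered at height $s$ on the ray through $x$. By (13), $n\nu(V_s)\asymp ke^{-s}$. For a large constant $C$, (6) gives $N(V_{-C})>k$. This proves the upper bound on $\sigma_x$.

For $0<t\le h$, (13) gives $n\nu(B(x,t/R))\le Ct^dke^{t-h}$. Taking $t=h-(d+1)\log h$ and using (6) proves the lower bound on $\sigma_x$. Taking $t=h/2$ proves the counting bound, since $ke^{-h/3}\ge k^{1/3}\gg\log n$.

The ball $V_{\sqrt h}$ contains at least $cke^{-\sqrt h}$ sample points. For large $h$, the bounds just proved show that each such point $y$ has $\sqrt h/2\le R\sigma_y\le R\sigma_x$. Also $R|x-y|\le h$ and $R\sigma_x\ge h/2$. Thus $q_{xy}\le4\sqrt h$, which gives the bound on $m_x$.

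Finally, Lemma 5 with $S=\{y:|y|\ge|x|\}$ gives $\sigma_x^2\sum_{y\in S}W_{xy}\le Cke^{-h/3}$. This is at most $m_x/4$ if $A$ is large.

(b) The bound on $\rho$ follows from (13) and radial monotonicity. Since $|\nabla\log p(z)|=|z|=O(R)$, both $p$ and $\rho$ vary by bounded factors on $B(z,b\rho(z))$. Now (6) gives the count, and a sufficiently small $b$ gives $\sigma_z\ge c\rho(z)$.

The ball $B(z,8\rho(z))$ contains a ball of radius $4\rho(z)$, shifted toward the origin, on which $p\ge p(z)/2$. Hence $\sigma_z\le8\rho(z)$. Applying these bounds with a larger $A'$ to the points of $B(z,\rho(z))$ gives $m_z\ge ck$. The upper bound is in (5). $\square$

### B.2 False eigenvalues

Put $T=\{x\in X:h(x)>A\}$ and $F=\{x\in X:h(x)>R^{3/4}\}$. Lemma 9 gives $\sigma_x\ge1/R$ on $T$ and $m_y\ge ke^{-C\sqrt R}$ on all of $X$. By Lemma 5 with $S=F$, every $y\in X$ satisfies
$$\sum_{x\in F}W_{xy}\le CR^2ke^{-R^{3/4}/3}\le e^{-\sqrt R}m_y.$$
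Since $D_x\le R^2m_x$ on $F$, Cauchy–Schwarz gives
$$\frac1Z\Big|\sum_{x\in F}\sum_yW_{xy}g_xf_y\Big|\le Re^{-\sqrt R/2}\|g\|\,\|f\|.$$
Consequently, in operator norm,
$$\|\mathbf 1_F(L-4\Sigma^{-2})\|=o(1).\tag{14}$$

*Proof of Proposition 3.* Suppose first that $\tau\le\tau_k\le2\tau$. The $j+1$ outermost points lie in $F$ and have $\sigma_x=\tau_k+o(1)$. By (14), vectors supported on them have Rayleigh quotient $4/\tau_k^2+o(1)$. Apply min–max.

Bandwidths increase with $k$. For every larger $k$, the same points therefore have $\sigma_x\ge2\tau-o(1)$, and (3) gives $\lambda_j\le2/\tau^2+o(1)$. $\square$

## Appendix C Proof of the upper bounds

Let $k=\lceil e^{\tau R}\rceil$ as in Proposition 4. We work on $\mathcal G$ with the notation of Appendix B. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

### C.1 Interpolation

Let $\Omega=\{z:h(z)\le A+1\}$, a ball containing $\mathcal C$, and let $B_z=B(z,\rho(z))$. For $f:X\to\mathbb R$ and $z\in\Omega$, put
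$$u(z)=\sum_yw_y(z)f_y,\qquad w_y(z)=\frac{\chi(2|z-y|^2/\rho(z)^2)}{\sum_{y'}\chi(2|z-y'|^2/\rho(z)^2)}.$$
Also put $e_x=k^{-1}\sum_yW_{xy}(f_x-f_y)^2$, so that $n^{-1}\sum_xe_x=\gamma\mathcal E(f)/2$.

On $\Omega$ we have $|\nabla^i\rho|\le CR^i\rho\le C\rho^{1-i}$. Lemma 9(b) then gives $|\nabla^iw_y|\le Ck^{-1}\rho^{-i}$, and $W_{xy}\ge c\rho(z)^{-2}$ for $x,y\in X\cap B_z$. Since $\sum_yw_y=1$, Cauchy–Schwarz shows that for $x\in X\cap B_z$ and $1\le i\le d$,
$$\rho(z)^{-2}(u(z)-f_x)^2+\rho(z)^{2i-2}|\nabla^iu(z)|^2\le Ce_x.\tag{15}$$
Similarly, $u(z)^2\le Ck^{-1}\sum_{x\in B_z}f_x^2$. Average (15) over $x\in X\cap B_z$ and integrate, using $\nu\{z\in\Omega:x\in B_z\}\le Ck/n$. This gives
$$\int_\Omega u^2d\nu\le C\|f\|^2,\qquad \int_\Omega\rho^{2i-2}|\nabla^iu|^2d\nu\le C\mathcal E(f).\tag{16}$$

For $x\in X\setminus T$, let $U_x=B(x,c\rho(x))$, with $c$ so small that $U_x\subset\Omega$ and $x\in B_z$ for all $z\in U_x$. Each $U_x$ has measure at least $ck/n$, and each $z$ lies in at most $Ck$ of them. Hence, for $g\ge0$,
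$$\frac1n\sum_{x\notin T}\inf_{U_x}g\le C\int_\Omega g\,d\nu.\tag{17}$$

### C.2 Eigenvectors below the false eigenvalues

**Lemma 10.** *Fix $\Lambda<4/\tau^2$ and $M\ge1$. For every unit eigenvector $f$ with eigenvalue $\lambda\le\Lambda$, there is $\phi\in\mathcal P_M$ with $\|f-\phi\|^2\le C/M+o(1)$. The constant $C$ does not depend on $M$.*

*Proof.* The divergence theorem gives $\int_\Omega\operatorname{div}(zu^2p)\,dz\ge0$. With Young's inequality this yields
$$\int_\Omega|z|^2u^2d\nu\le\int_\Omega\big(4|\nabla u|^2+2d\,u^2\big)d\nu.$$
By (15)–(17) and $\rho\le C/R$, it follows that
$$\frac1n\sum_{x\notin T}(1+|x|^2)f_x^2\le C\|f\|_1^2\le C.\tag{18}$$

Apply $(f_x-f_y)^2\ge\frac12f_x^2-f_y^2$ to the pairs with $x\in T$ and $|y|<|x|$. The last inequality of Lemma 9(a) gives
$$\frac Z4\mathcal E(f)\ge\Big(\frac38-\frac14\Big)\sum_{x\in T}D_xf_x^2-\sum_{y\notin T}f_y^2\sum_{x\in T}W_{xy}.$$
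The last inner sum is at most $Ck(1+|y|^2)$. For $|y|\ge R/2$ this follows from Lemma 5 and $\sigma_x\ge1/R$. For $|y|<R/2$ it follows from (5) and $|x-y|\ge1$. By (18), therefore, $\|\mathbf 1_T\Sigma^{-1}f\|\le C$.

On $T\setminus F$ we have $\sigma_x=o(1)$, so $\|\mathbf 1_{T\setminus F}f\|=o(1)$. On $F$ we have $4/\sigma_x^2-\lambda\ge4/\tau^2-\Lambda-o(1)$, so (14) gives $\|\mathbf 1_Ff\|=o(1)$. Together with (18), these bounds show that $\|\mathbf 1_{|x|>R/2}f\|=o(1)$.

Multiply $u$ by a cutoff with bounded gradient, supported in $\mathcal C$ and equal to one on $B(0,R/2+1)$. By (16), the product $v$ satisfies $\int(v^2+|\nabla v|^2)d\nu\le C$. Its $L^2(\nu)$ projection $\phi$ onto $\mathcal P_M$ therefore satisfies $\int(v-\phi)^2d\nu\le C/M$.

For $|x|\le R/2$ and $z\in U_x$, (15) gives
$$(f_x-\phi(x))^2\le3(v(z)-\phi(z))^2+C\rho(x)^2e_x+o(1).$$
Summing with (17) bounds $\|\mathbf 1_{|x|\le R/2}(f-\phi)\|^2$ by $C/M+o(1)$. Finally, $\|\mathbf 1_{|x|>R/2}\phi\|^2=\tilde O(n^{-1/5})$ on $\mathcal G$. $\square$

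### C.3 The residual

**Lemma 11.** *For each fixed polynomial $\phi$, uniformly over all $f:X\to\mathbb R$,*
$$|\mathcal E(\phi,f)+\langle\Delta_p\phi,f\rangle|=\tilde O(k^{-1/2})\,\|f\|_1.$$

*Proof.* Normalize $\|f\|_1=1$. Multiply $\phi$ by a smooth cutoff with bounded derivatives, equal to one on $B(0,R/2)$ and supported in $B(0,R/2+1)$. By (5) and the definition of $\mathcal G$, this changes the left side by $O(n^{-c})$. We keep the name $\phi$. Its derivatives of any fixed order are now $\tilde O(1)$.

*Step 1: a quadrature bound.* For smooth $\Psi$ supported in $\mathcal C$,
$$\Big|\frac1n\sum_x\Psi(x)-\int\Psi\,d\nu\Big|\le C\sqrt{\frac{\log n}k}\,\sum_{i=0}^d\int\rho^i|\nabla^i\Psi|\,d\nu.\tag{19}$$
Indeed, $|\nabla\rho|=o(1)$ near $\mathcal C$. A partition of unity at scale $\rho$ with bounded overlap reduces (19) to functions supported in one cube of side comparable to $\rho$. In that cube write
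$$\Psi(y)=\int\mathbf 1_{z\le y}\,\partial_1\cdots\partial_d\Psi(z)\,dz,$$
where the order is coordinatewise. By (6), each box in the cube has counting error $O(\sqrt{k\log n})$. The identity $dz=(n\omega_d/k)\rho^d\,d\nu$ now gives (19).

*Step 2: deterministic weights.* On $X\cap\mathcal C$, (6) gives $\sigma_x/\rho(x)=1+\tilde O(k^{-1/2})$. For $x,y\in\mathcal C$, define
$$W^0(x,y)=\frac{e^{-t}\chi(t/\log^2n)}{\rho(x)\rho(y)},\qquad t=\frac{|x-y|^2}{\rho(x)\rho(y)},$$
and set $W^0=0$ otherwise. This kernel is symmetric and vanishes unless $|x-y|\le2\rho(x)\log n$. Let $\mathcal E^0$ be the corresponding form.

Consider a pair with an endpoint in the support of $\phi$. If $q_{xy}\le\frac12\log^2n$, then (4) places both endpoints in $\mathcal C$, and $W^0=W(1+\tilde O(k^{-1/2}))$. Otherwise both weights are at most $n^{-10}$. Since $|f_x|\le\sqrt Z$ and $\mathcal E(\phi)=\tilde O(1)$, Cauchy–Schwarz gives
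$$\mathcal E(\phi,f)=\mathcal E^0(\phi,f)+\tilde O(k^{-1/2}).$$
The same comparison and (19) give $m_x=k\gamma(1+\tilde O(k^{-1/2}))$ on the support of $\phi$.

*Step 3: the limiting operator.* For $|x|\le R/2+2$, write $\rho=\rho(x)$ and $y=x+\rho w$. Then $p(y)/p(x)=e^{-s}$ and $\rho(y)/\rho=e^{s/d}$, where $s=\rho\,x\cdot w+\tilde O(\rho^2)$. Up to the negligible cutoff error,
$$nW^0(x,y)\,d\nu(y)=\frac{k\,e^{-|w|^2}}{\omega_d\rho^2}\Big[1+\rho\,(x\cdot w)\Big(\frac{|w|^2-1}d-1\Big)+\tilde O(\rho^2)\Big]dw.$$
Under the density $\pi^{-d/2}e^{-|w|^2}$, the means of $w_1^2$ and $w_1^2|w|^2$ are $1/2$ and $(d+2)/4$. Taylor expansion of $\phi$ thus recovers the operator identified in [10]:
$$\frac{4n}{k\gamma}\int W^0(x,y)(\phi(y)-\phi(x))\,d\nu(y)=\Delta_p\phi(x)+O(n^{-c}).\tag{20}$$

*Step 4: replacing $f$ by $u$.* By (19) and (20),
$$\sum_yW^0(x,y)(\phi(x)-\phi(y))=\tilde O\big(k+\sqrt k/\rho(x)\big)=\tilde O\big(\sqrt k/\rho(x)\big).$$
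Using the symmetry of $W^0$ and (15), we obtain
$$|\mathcal E^0(\phi,f-u)|\le\tilde O(k^{-1/2})\,\frac1n\sum_x\sqrt{e_x}=\tilde O(k^{-1/2}).$$

*Step 5: replacing sums by integrals.* Apply (19) in each variable to
$$\Psi(x,y)=W^0(x,y)(\phi(x)-\phi(y))(u(x)-u(y)).$$
Put $H=\sum_{i=1}^d\rho^{i-1}|\nabla^iu|$. For $i,i'\le d$, the product rule bounds $\rho(x)^i\rho(y)^{i'}|\nabla_x^i\nabla_y^{i'}\Psi|$ by
$$\tilde O(1)\Big(\frac{|u(x)-u(y)|}{\rho(x)}+H(x)+H(y)\Big)\mathbf 1_{|x|\le R/2+2,\ |x-y|\le2\rho(x)\log n}.$$
Its integral against $\nu\otimes\nu$ is $\tilde O(k/n)\int_{\mathcal C}H\,d\nu$. To see this for the first term, integrate $\nabla u$ along the segment from $x$ to $x+\rho(x)w$. For $0\le t\le1$, the map $x\mapsto x+t\rho(x)w$ is injective and changes $\nu$ by a factor $1+o(1)$.

By (16), $\int_{\mathcal C}H\,d\nu\le C$. Hence (20) gives
$$\mathcal E^0(\phi,u)=\frac{2n^2}Z\iint\Psi\,d\nu\,d\nu+\tilde O(k^{-1/2})=-\int u\,\Delta_p\phi\,d\nu+\tilde O(k^{-1/2}).$$
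Finally, (19), (15), (16) and the estimate of $m_x$ in Step 2 show that $\int u\,\Delta_p\phi\,d\nu=\langle\Delta_p\phi,f\rangle+\tilde O(k^{-1/2})$. $\square$

### C.4 Proof of Proposition 4

Put $\ell=\mu_j$ and $n_\ell=\dim\mathcal P_\ell$. Choose $\Lambda$ with $\ell<\Lambda<\min(\ell+1,4/\tau^2)$, and fix a large degree $M>\ell$. We work on the intersection of $\mathcal G$ with the event of Lemma 8.

By Lemma 11 and duality, there is $\varepsilon=\tilde O(k^{-1/2})$ such that, for $s\le M$ and $\phi\in\mathcal H_s$,
$$\sum_i\frac{(\lambda_i-s)^2}{1+\lambda_i}\langle\phi,f_i\rangle^2\le\varepsilon^2\int\phi^2d\nu.\tag{21}$$

*Counting eigenvalues.* Let $\psi_1,\psi_2,\dots$ be an orthonormal Hermite basis of $\mathcal P_M$, ordered by degree. By (10), its Gram matrix for $\langle\cdot,\cdot\rangle$ tends to the identity. If $\lambda_i\le\Lambda$, then (21) gives $\langle f_i,\psi_a\rangle=o(1)$ for $a>n_\ell$. Lemma 10 then yields
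$$\sum_{a\le n_\ell}\langle f_i,\psi_a\rangle^2\ge1-C/M-o(1).$$
If there were $n_\ell+1$ such eigenvectors, Bessel's inequality would give $(n_\ell+1)(1-C/M)\le n_\ell+o(1)$. This is false for large $M$.

Conversely, for each $s\le\ell$, at least $\dim\mathcal H_s$ eigenvalues lie within $\sqrt\varepsilon$ of $s$. Otherwise some nonzero $\phi\in\mathcal H_s$ would be orthogonal to all the corresponding eigenvectors. The left side of (21) would then be at least $c\varepsilon\|\phi\|^2$, contradicting (10).

It follows that $\lambda_i=\mu_i+o(1)$ for $i<n_\ell$, and that all other eigenvalues exceed $\Lambda$.

*The rates.* Let $P$ be the orthogonal projection onto the span of the $f_i$ with $\mu_i=\ell$. For every other index, $|\lambda_i-\ell|\ge c(1+\lambda_i)$. Hence (21) gives
$$\|\phi-P\phi\|_1^2\le C\varepsilon^2\int\phi^2d\nu\qquad(\phi\in\mathcal H_\ell).$$
By (10), $P$ is injective on $\mathcal H_\ell$. The dimensions agree, so there is $\phi\in\mathcal H_\ell$ with $P\phi=f_j$, and $\int\phi^2d\nu=1+o(1)$. This proves $\delta_j\le C\varepsilon$.

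The vectors $f_j$ and $\phi-f_j$ are orthogonal for both $\langle\cdot,\cdot\rangle$ and $\mathcal E$. Therefore
$$\lambda_j-\ell=\mathcal E(\phi)-\ell\|\phi\|^2+O(\varepsilon^2)=\ell(\beta_k-\alpha_k)\int\phi^2d\nu+O(\varepsilon^2+n^{-c}).$$
By Lemma 7, the right side is $\tilde O(1/k)$. $\square$
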